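# The Exact Cost of Tuning Multiple Ridge Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A single ridge parameter can be tuned with an excess risk of order $\sigma^2$, whatever the design. However, many estimators carry several quadratic penalties, and the theory of ordered smoothers then no longer applies. In this article, we determine the worst-case cost of tuning them, including its leading constant. For a fixed number $d\ge2$ of penalties on $p$ coefficients, the minimax excess risk over the best tuned estimator is $(4+o(1))(d-1)\sigma^2\log p$. No bound is imposed on the signal, the condition numbers or the tuning parameters. We further prove that any $M$ affine estimators can be aggregated at a cost of $4\sigma^2\log M$, and that the constant $4$ cannot be lowered. Both upper bounds come from a new inequality between the minimum mean squared error and the mutual information.

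## 1. Introduction

Over the last forty years, quadratic penalties have become a standard tool in machine learning and statistics. Group ridge regression, additive models, tensor product splines and multiple kernel methods all attach a separate tuning parameter to each of several penalties. It is natural to ask how much risk is lost by learning these parameters from the data.

For one parameter the question is well understood. Li (1986) and Kneip (1994) analyzed Mallows' criterion, and Chernousova et al. (2013) improved the remainder by exponential weighting. Bellec and Yang (2020) proved that an excess risk of $O(\sigma^2)$ is attainable for every design. These results use the fact that the smoothing matrices commute and are totally ordered. Both properties can fail when two penalties are tuned together.

For several parameters, the available guarantees are less precise. Arlot and Bach (2009) include multiple kernel learning among their examples, but their theorems cover finite unions of single estimators and one-parameter paths. Kim and Huo (2014), Feng and Simon (2020) and Barnhard (2026) treat a vector of parameters under regularity conditions on the family. To our knowledge, these works leave the exact cost open.

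The exact cost appears to be open even for a finite list of $M$ linear estimators. Leung and Barron (2006) obtained the remainder $4\sigma^2\log M$ for orthogonal projections. Dalalyan and Salmon (2012) extended this constant to matrices with $\operatorname{tr}A\le\operatorname{tr}A^TA$, a condition that excludes ridge shrinkage. For commuting smoothers they obtained the constant $8$. Dai et al. (2014) and Bellec (2018) removed commutativity and proved deviation bounds, with larger constants. Peng (2026) studies the rates for further forms of aggregation.

This article makes three contributions. Firstly, we obtain the constant $4$ for arbitrary affine estimators. Secondly, we show that it is optimal. Thirdly, we show that every penalty after the first costs $(4+o(1))\sigma^2\log p$ in the worst case.

Section 2 states the two theorems. Section 3 describes the models that attain the bounds, and Section 4 concludes. Complete proofs are given in the Appendix.

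## 2. The Exact Cost of Tuning

This section treats a finite list of estimators first, and then the continuous ridge family. Throughout, $C$ denotes an absolute constant that may change from line to line. Logarithms are natural.

### 2.1. Starting From A List of Affine Estimators

We observe
$$y=\mu+\sigma\xi,\qquad \xi\sim N(0,I_n),$$
where $\sigma$ is known and $\mu\in\mathbb R^n$ is arbitrary. The risk of an estimator $f$ is $R(f,\mu)=\mathbb E\|f(y)-\mu\|^2$. The cost of a family $\mathcal F$ of estimators is its minimax regret
$$\operatorname{cost}(\mathcal F)=\inf_{\hat f}\ \sup_{\mu\in\mathbb R^n}\Big\{R(\hat f,\mu)-\inf_{f\in\mathcal F}R(f,\mu)\Big\},$$
where $\hat f$ ranges over all estimators.

**Theorem 2.1.**

*(1) Let $f_j(y)=A_jy+c_j$ be a finite or countable list of affine estimators, with arbitrary matrices $A_j$ and vectors $c_j$. Let $\pi_j>0$ and $\sum_j\pi_j=1$. There is an estimator $\hat f$ such that, for all $\mu\in\mathbb R^n$,*
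$$R(\hat f,\mu)\le\inf_j\big\{R(f_j,\mu)+4\sigma^2\log(1/\pi_j)\big\}.$$

*(2) As $M\to\infty$, uniformly in $n\ge2(\log M)^4$, the supremum of $\operatorname{cost}(\mathcal F)$ over lists of $M$ affine estimators is $(4+o(1))\sigma^2\log M$.*

For a list of fixed vectors, the constant $2$ follows from the progressive mixture argument (see Catoni, 2004). Part (2) shows that this constant doubles when the candidates depend linearly on the data.

The theorem rests on the following inequality. Let $(\mu,J)$ be a finitely supported random pair, independent of the noise. Then
$$\mathbb E\big\|\mathbb E[\mu\mid y]-\mu\big\|^2\le\mathbb E\|f_J(y)-\mu\|^2+4\sigma^2I(J;y).\tag{1}$$
So an affine estimator that is told $J$ gains at most $4\sigma^2I(J;y)$ over the Bayes estimator that is not.

### 2.2. A Version for Multiple Ridge Penalties

Let $X\in\mathbb R^{n\times p}$ be a design matrix. Let $K_1,\dots,K_d$ be positive semidefinite $p\times p$ matrices with $X^TX+\sum_jK_j\succ0$. For $\lambda\in(0,\infty)^d$, minimizing $\|y-X\beta\|^2+\sum_j\lambda_j\beta^TK_j\beta$ gives the fit $A_\lambda y$, where
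$$A_\lambda=X\Big(X^TX+\sum_{j=1}^d\lambda_jK_j\Big)^{-1}X^T.$$
Denote by $\operatorname{cost}(p,d)$ the supremum of the cost of this family over all $n$, $X$ and $K_1,\dots,K_d$.

**Theorem 2.2.**

*(1) For all $d\ge2$ and $p\ge3$,*
$$\operatorname{cost}(p,d)\le4(d-1)\sigma^2\log p+C\sigma^2d\log(2d\log p).$$

*(2) For each fixed $d\ge2$, as $p\to\infty$,*
$$\operatorname{cost}(p,d)=(4+o(1))(d-1)\sigma^2\log p.$$
*The lower bound already holds with $n=p$ and $X=I$.*

Hence the bounded cost found by Bellec and Yang (2020) is special to $d=1$. The bound in part (1) also holds, with $p=n$, for the multiple kernel smoothers $I-(I+\sum_j\lambda_jK_j)^{-1}$.

The upper bound does not follow by applying Theorem 2.1 to a grid. The required mesh depends on the unbounded signal, and a mesh of order $p^{-c}$ would change the leading constant. We use three further arguments:

- A very noisy copy of the data locates the best smoother within a polylogarithmic distance, unless the regret is already negative.
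- A ball of that radius contains only about $p^{d-1}$ distinguishable smoothers.
- A randomized rounding replaces the best smoother by a combination of these without introducing bias.

## 3. Least Favorable Models

In this section, we describe the two models behind the lower bounds. We set $\sigma=1$. The verifications are in Appendices C and D.

For Model 1, take $M$ nearly orthogonal unit vectors $\ell_j\in\mathbb R^N$ and an integer $k\ge(\log M)^2$. On $\mathbb R^{Nk}$, put
$$\Pi_j=\ell_j\ell_j^T\otimes I_k,\qquad A_j=\frac{v}{1+v}\Pi_j.\tag{2}$$
The index $J$ is uniform and $\mu\mid J\sim N(0,v\Pi_J)$, with $v$ small. Knowing $J$ lowers the risk by about $kv^2$. The Kullback–Leibler divergence from pure noise is only about $kv^2/4$. So $J$ stays hidden until $kv^2$ reaches about $4\log M$.

For Model 2, take independent standard Gaussian vectors $g_{j,i}\in\mathbb R^N$, for $j\le d$ and $i\le N$, and a large number $\Theta$. Let $X=I$ and
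$$K_j=\Big(\sum_{i=1}^N\Theta^{-i}g_{j,i}g_{j,i}^T\Big)\otimes I_k.\tag{3}$$
As $\lambda_j$ grows, it switches on the constraints $g_{j,1},g_{j,2},\dots$ one at a time. Any $N-1$ active constraints leave one free line. There are about $N^{d-1}$ ways to divide $N-1$ constraints among the $d$ penalties, and most pairs of the resulting lines are nearly orthogonal. So this family approximately contains Model 1 with $M=p^{d-1-o(1)}$. Lines cut out in this way by generic flags are studied combinatorially by Ardila and Billey (2007).

Table 1 compares the resulting costs with earlier bounds.

**Table 1.** Excess risk in units of $\sigma^2$.

| Family | Earlier upper bound | This article |
|---|---|---|
| $M$ projections | $4\log M$ | $\le4\log M$ |
| $M$ commuting smoothers | $8\log M$ | $\le4\log M$ |
| $M$ affine estimators | $O(\log M)$ | $(4+o(1))\log M$ in the worst case |
| $d\ge2$ ridge penalties | under regularity conditions | $(4+o(1))(d-1)\log p$ in the worst case |

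## 4. Conclusion

We have found the leading constant of the minimax regret for aggregating affine estimators and for tuning several ridge penalties. The results concern expected loss under Gaussian noise of known variance. The estimators are obtained by convex duality, and we make no claim about computing them efficiently. Finding an explicit procedure with the constant $4$, and the second-order term in Theorem 2.2, are open problems.

# Appendix

## A. An Information Inequality for Affine Estimators

We write $\operatorname{mmse}$ for the Bayes risk of the prior under discussion. The first lemma is a standard form of the minimax theorem.

**Lemma A.1.** *Let $g:\mathbb R^n\to\mathbb R$. If $\operatorname{mmse}\le\mathbb Eg(\mu)$ for every finitely supported prior, then some estimator satisfies $R(\hat f,\mu)\le g(\mu)$ for all $\mu$.*

*Proof.* Work in the Hilbert space of estimators that are square integrable under $N(0,\sigma^2I)$. For $\epsilon>0$, let $E_{\mu,\epsilon}=\{f:R(f,\mu)\le g(\mu)+\epsilon\}$. These sets are convex, and they are closed by Fatou's lemma. So they are weakly closed, and the bounded set $E_{0,1}$ is weakly compact. It suffices to prove that finitely many of them always intersect.

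Fix $\mu_1,\dots,\mu_r$ and $\epsilon>0$. Consider the set of $x\in\mathbb R^r$ for which some $f$ has $R(f,\mu_i)-g(\mu_i)\le x_i$ for all $i$. This set is convex. If it misses $(-\infty,\epsilon)^r$, a separating hyperplane gives a probability vector $w$ with $\sum_iw_ix_i\ge\epsilon$ on the set. The Bayes estimator for the prior $w$ is bounded, and it contradicts this inequality. ∎

The next lemma is the usual isometry for a divergence operator; see Nualart (2006) for the Gaussian case.

**Lemma A.2.** *Let $\varphi$ be the density of a finite Gaussian location mixture, and let $\psi=\nabla\log\varphi$. Let $D$ be a symmetric matrix field and $u$ a vector field, both smooth and bounded with bounded derivatives. Put $h_i=\sum_c(\partial_cD_{ic}+D_{ic}\psi_c)$. Under $\varphi$,*
$$\mathbb E\langle h,u\rangle=-\mathbb E\operatorname{tr}(D\nabla u),$$
$$\mathbb E\|h\|^2=-\mathbb E\operatorname{tr}(D^2\nabla\psi)+\mathbb E\sum_{i,a,c}\partial_aD_{ic}\,\partial_cD_{ia}.$$

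*Proof.* For a vector field $F$, let $\delta F=\operatorname{div}F+\langle F,\psi\rangle$. Integration by parts gives $\mathbb E[g\,\delta F]=-\mathbb E\langle F,\nabla g\rangle$ for smooth scalar functions $g$ whose values and gradients grow polynomially. This proves the first identity.

Next, $\partial_a\delta F=\delta(\partial_aF)+\langle F,\partial_a\psi\rangle$. Two integrations by parts give
$$\mathbb E(\delta F)^2=-\mathbb E\,F^T(\nabla\psi)F+\mathbb E\sum_{a,c}\partial_aF_c\,\partial_cF_a.$$
Sum this over the rows $F$ of $D$. ∎

We now embed the observation in a process. Let $(\mu,J)$ have finite support, let $W$ be an independent standard Brownian motion in $\mathbb R^n$, and put $Y_t=t\mu+W_t$. Observing $Y_\tau$ with $\tau=\sigma^{-2}$ is equivalent to observing $y$. Moreover, $Y_t$ is sufficient for $(\mu,J)$ given the path up to time $t$.

For $f_j(x)=A_jx+c_j$, define
$$\operatorname{Reg}=\mathbb E\|\mathbb E[\mu\mid Y_\tau]-\mu\|^2-\mathbb E\|f_J(Y_\tau)-\mu\|^2,$$
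$$G(b)=\mathbb E\big\|\mathbb E[\mu\mid Y_b,J]-\mathbb E[\mu\mid Y_b]\big\|^2.$$
The identity of Guo et al. (2005) states that
$$\frac{d}{dt}I(\mu;Y_t)=\tfrac12\mathbb E\|\mu-\mathbb E[\mu\mid Y_t]\|^2.$$
Applying it with and without conditioning on $J$ gives
$$I(J;Y_\tau)=\frac12\int_0^\tau G(b)\,db.\tag{4}$$

**Lemma A.3.** *Assume that each $A_j$ is symmetric with $0\preceq A_j\preceq I/\tau$. Let $0<b<\tau$, $s=\tau-b$, $\bar\mu=\mathbb E[\mu\mid Y_b]$ and $m=\mathbb E[Y_\tau\mid Y_b]$. Put $V_A=\mathbb E\|A_J-\mathbb E[A_J\mid Y_b]\|_F^2$. Then*
$$\operatorname{Reg}\le\frac\tau b\,G(b),\tag{5}$$
$$\operatorname{Reg}+\frac12\mathbb E\|f_J(m)-\bar\mu\|^2+\frac s2V_A\le\frac{3\tau}b\,G(b).\tag{6}$$

*Proof.* Write $G=G(b)$. Given $Y_b=x$, let $w_j(x)$ be the probability of $J=j$. A bar denotes the average over $j$ with these weights. Let $\mu_j(x)$ and $\Sigma_j(x)$ be the mean and covariance of $\mu$ given $Y_b=x$ and $J=j$. Put
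$$u_j=\mu_j-\bar\mu,\qquad U=\sum_jw_ju_ju_j^T.$$
Then $G=\mathbb E\operatorname{tr}U$ and $\operatorname{Cov}(\mu\mid Y_b)=\bar\Sigma+U$.

Let $\psi_j$ be the gradient of the log density of $Y_b$ given $J=j$. Direct differentiation gives
$$\psi_j=\mu_j-x/b,\qquad\nabla\mu_j=\Sigma_j,\qquad\nabla w_j=w_ju_j.\tag{7}$$
Finally, set
$$L_j=I-sA_j,\qquad S_j=L_j^2,\qquad D_j(x)=S_j-\bar S(x),\qquad V=\sum_jw_jD_j^2.$$
Note that $0\preceq L_j\preceq I$.

*Comparison of two risks.* We have
$$f_J(Y_\tau)-\mu=A_JY_b+c_J-L_J\mu+A_J(W_\tau-W_b).$$
With $e_j=A_jY_b+c_j-L_j\mu_j$, this gives
$$\mathbb E\|f_J(Y_\tau)-\mu\|^2=\mathbb E\|e_J\|^2+\mathbb E\operatorname{tr}(S_J\Sigma_J)+s\,\mathbb E\|A_J\|_F^2.$$
The estimator $\bar\mu+\bar A(Y_\tau-Y_b-s\bar\mu)$ has error $\bar L(\bar\mu-\mu)+\bar A(W_\tau-W_b)$. By sufficiency and $\bar L^2\preceq\bar S$,
$$\operatorname{mmse}\le\mathbb E\operatorname{tr}\big(\bar S(\bar\Sigma+U)\big)+s\,\mathbb E\|\bar A\|_F^2.$$
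Subtracting, we get
$$\operatorname{Reg}+\mathbb E\|e_J\|^2+sV_A\le\mathbb E\operatorname{tr}(\bar SU)-\mathbb E\operatorname{tr}(D_J\Sigma_J).\tag{8}$$

*The last term of (8).* Apply Lemma A.2 to $D_j$ and $u_j$ under the law of $Y_b$ given $J=j$. Call the resulting field $h_j$. Since $\nabla u_j=\Sigma_j-\nabla\bar\mu$ and $\mathbb E[D_J\mid Y_b]=0$,
$$-\mathbb E\operatorname{tr}(D_J\Sigma_J)=\mathbb E\langle h_J,u_J\rangle.\tag{9}$$
By (7), $-\nabla\psi_j=I/b-\Sigma_j\preceq I/b$ and $\partial_aD_j=-\sum_kw_k(u_k)_aD_k$. Therefore
$$
\begin{aligned}
\mathbb E\|h_J\|^2&\le\frac1b\mathbb E\operatorname{tr}V+\mathbb E\sum_{k,l}w_kw_l\langle D_ku_l,D_lu_k\rangle\\
&\le\frac1b\mathbb E\operatorname{tr}V+\mathbb E\sum_{k,l}w_kw_l\|D_ku_l\|^2\\
&=\frac1b\mathbb E\operatorname{tr}V+\mathbb E\operatorname{tr}(VU).
\end{aligned}\tag{10}
$$

We need two bounds on $V$. The identity $S_k-S_l=L_k(L_k-L_l)+(L_k-L_l)L_l$ gives $\|S_k-S_l\|_F\le2s\|A_k-A_l\|_F$. Hence $\mathbb E\operatorname{tr}V\le4s^2V_A$. Also $0\preceq I-S_j\preceq(2s/\tau)I$, so
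$$V\preceq\sum_jw_j(I-S_j)^2\preceq\frac{2s}\tau(I-\bar S).$$

For $\gamma\ge1$, use the inequality
$$\langle h_J,u_J\rangle\le\frac{\gamma s}{b}\|u_J\|^2+\frac{b}{4\gamma s}\|h_J\|^2.$$
Equations (9) and (10) yield
$$-\mathbb E\operatorname{tr}(D_J\Sigma_J)\le\frac{\gamma s}bG+\frac s\gamma V_A+\frac b{2\gamma\tau}\mathbb E\operatorname{tr}\big((I-\bar S)U\big).$$
Insert this in (8). Since $b/(2\gamma\tau)\le1$,
$$\operatorname{Reg}+\mathbb E\|e_J\|^2+\Big(1-\frac1\gamma\Big)sV_A\le\Big(1+\frac{\gamma s}b\Big)G\le\frac{\gamma\tau}bG.$$
The choice $\gamma=1$ gives (5).

For (6), take $\gamma=2$. Since $m=Y_b+s\bar\mu$, we have $f_j(m)-\bar\mu=e_j+L_ju_j$. Thus $\frac12\mathbb E\|f_J(m)-\bar\mu\|^2\le\mathbb E\|e_J\|^2+G$, and (6) follows. ∎

**Theorem A.4.** *For arbitrary matrices $A_j$ and vectors $c_j$, we have $\operatorname{Reg}\le4I(J;Y_\tau)/\tau$. That is, inequality (1) holds.*

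*Proof.* Replacing $f_j$ by the best affine estimator given $J=j$ can only increase $\operatorname{Reg}$. The matrix of that estimator is $\Omega_j(I+\tau\Omega_j)^{-1}$, where $\Omega_j=\operatorname{Cov}(\mu\mid J=j)$. It is symmetric and lies between $0$ and $I/\tau$. So (4) and (5) give
$$I(J;Y_\tau)\ge\frac{\operatorname{Reg}}2\int_0^\tau\frac b\tau\,db=\frac\tau4\operatorname{Reg}.\qquad∎$$

The last lemma of this section shows that the constant is attained. It uses the classical change of measure behind the strong converse in channel coding.

**Lemma A.5.** *Fix $0<\epsilon<1/4$ and let $\sigma=1$. In Model 1, assume $|\langle\ell_i,\ell_j\rangle|\le\epsilon$ for $i\ne j$, $k\ge(\log M)^2$ and $kv^2=4(1-2\epsilon)\log M$. As $M\to\infty$,*
$$\operatorname{mmse}-\mathbb E\|A_Jy-\mu\|^2\ge(4-C\epsilon-o(1))\log M.$$

*Proof.* We have $\mathbb E[\mu\mid y,J]=A_Jy$. So the left side equals $\frac12\mathbb E\|(A_J-A_{J'})y\|^2$, where $J'$ is a conditionally independent draw from the posterior of $J$ given $y$.

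Let $\Lambda_j$ be the log likelihood ratio of $y\mid J=j$ against $N(0,I)$. Given $J=j$, it is distributed as $\frac v2\chi_k^2-\frac k2\log(1+v)$. Its mean is at most $kv^2/4=(1-2\epsilon)\log M$, and its variance is $kv^2/2\le2\log M$. By Chebyshev's inequality, $\Lambda_J\le(1-\epsilon)\log M$ with probability tending to one. Writing $\mathbb E_0$ for expectation under $N(0,I)$,
$$\mathbb P\big(J'=J,\ \Lambda_J\le(1-\epsilon)\log M\big)\le\frac{M^{1-\epsilon}}M\sum_j\mathbb E_0\,\mathbb P(J'=j\mid y)=M^{-\epsilon}.$$
Thus $\mathbb P(J'=J)\to0$.

Given $J=j$ and $l\ne j$, the variable $\|(A_j-A_l)y\|^2$ is a nonnegative combination of two $\chi_k^2$ variables. Its mean is at least
$$\|A_j-A_l\|_F^2\ge\frac{2kv^2(1-\epsilon^2)}{(1+v)^2}.$$
It falls below $1-\epsilon$ times its mean with probability at most $2e^{-k\epsilon^2/4}=o(1/M)$. A union bound over $l$, together with $v\to0$, completes the proof. ∎

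## B. Properties of the Ridge Family

In this section, $p\ge3$, $d\ge2$, all $K_j$ are positive definite, and
$$\mathcal A=\Big\{\Big(I_p+\sum_j\lambda_jK_j\Big)^{-1}:\lambda\in(0,\infty)^d\Big\}.$$
For $z\in\mathbb R^p$, define the metric $\rho_z$ by
$$\rho_z(A,A')^2=\|A-A'\|_F^2+\|(A-A')z\|^2.$$

We use two classical facts.

- **Multihomogeneous Bézout bound** (Morgan and Sommese, 1987). Consider $k$ polynomials in $(t,\theta)\in\mathbb C\times\mathbb C^{k-1}$, of degree at most $\alpha$ in $t$ and total degree at most $\beta$ in $\theta$. They have at most $k\alpha\beta^{k-1}$ isolated common zeros.
- **Volume bounds from Lelong's monotonicity theorem** (see Chirka, 1989). Let $\mathcal V\subset\mathbb C^N$ be an irreducible algebraic variety of dimension $e\ge1$. For $x\in\mathcal V$ and $r>0$,
$$1\le\frac{\operatorname{vol}_{2e}(\mathcal V\cap B(x,r))}{\pi^er^{2e}/e!}\le\deg\mathcal V.$$

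Related covering bounds for real algebraic sets are given by Zhang and Kileel (2023). We need a form without any factor depending on the ambient dimension.

**Lemma B.1.** *Let $\Phi=(\Phi_1,\dots,\Phi_N)/\Phi_0$, where the $\Phi_i$ are real polynomials in $(t,\theta)\in\mathbb R\times\mathbb R^{k-1}$ with degrees at most $\alpha,\beta\ge1$ as above. An $\epsilon$-separated subset of the image of $\Phi$ that lies in a ball of radius $R\ge\epsilon$ has at most $k\alpha\beta^{k-1}(5R/\epsilon)^{2k}$ points.*

*Proof.* The Zariski closure $\mathcal V$ of the complex image is irreducible, of dimension $e\le k$. The case $e=0$ is trivial.

Otherwise, $e$ generic affine equations cut $\mathcal V$ in $\deg\mathcal V$ points. Each of these points has a nonempty fibre of pure dimension $k-e$. Pull the equations back by $\Phi$, multiply them by $\Phi_0$, and add $k-e$ generic affine equations in $(t,\theta)$. Every such fibre then contains an isolated solution. Hence $\deg\mathcal V\le k\alpha\beta^{k-1}$.

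The open balls of radius $\epsilon/2$ around the separated points are disjoint. They lie in the ball of radius $2R+\epsilon/2$ around any one of these points. Comparing volumes in $\mathcal V$ gives the claim. ∎

A direct application of Lemma B.1 to $\mathcal A$ gives a factor $p^d$. The next lemma removes one power of $p$. Its approximation step is the usual argument that conjugate gradients tolerate a few outlying eigenvalues (Axelsson and Lindskog, 1986).

**Lemma B.2.** *Let $z\in\mathbb R^p$, $A_0\in\mathcal A$ and $0<\epsilon\le1\le R$. In the metric $\rho_z$, an $\epsilon$-separated subset of $\{A\in\mathcal A:\rho_z(A,A_0)\le R\}$ has at most $p^{d-1}(2R/\epsilon)^{Cd}$ points.*

*Proof.* Let $Q$ be the spectral projection of $A_0$ for the interval $[0,1/2)$, and let $P=I-Q$. Every eigenvalue of $A_0-Q$ has modulus at least $1/2$.

Write $\sum_j\lambda_jK_j=tK_\theta$, where $t=\lambda_1$ and $K_\theta=K_1+\sum_{j\ge2}\theta_jK_j$. For the corresponding matrix $A$,
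$$A-Q=(P+tQ)(P-QK_\theta)(I+tK_\theta)^{-1}.$$
The middle factor is invertible, because a vector $x$ in its kernel satisfies $Px=0$ and $x^TK_\theta x=0$. So
$$T:=(A-Q)^{-1}=\frac{(I+tK_\theta)\operatorname{adj}(P-QK_\theta)(tP+Q)}{t\det(P-QK_\theta)}.\tag{11}$$
The numerator and denominator have degree at most $2$ in $t$ and at most $p$ in $\theta$.

Now let $A$ lie in the ball. The matrix $T$ is symmetric, and $T^2\succeq I$ since $\|A-Q\|_{\rm op}\le1$. By the Hoffman–Wielandt inequality, at most $16R^2$ eigenvalues of $A-Q$ have modulus below $1/4$. So at most $16R^2$ eigenvalues $\nu_i$ of $T^2$ exceed $16$.

Put $B=[I,z]\in\mathbb R^{p\times(p+1)}$ and $\Delta=(A-A_0)B$. The map $A\mapsto\Delta$ is an isometry from $\rho_z$ to the Frobenius norm. Also $T\Delta=B-T(A_0-Q)B$. Hence, for $i\ge1$, the matrix $T^i\Delta$ is a fixed polynomial of degree at most $i$ in the entries of $T$.

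Let $k_1=\lceil16\log(16R/\epsilon)\rceil$ and $k=k_1+\lfloor16R^2\rfloor$. Define
$$\tilde\Delta=\sum_{i=1}^kc_iT^{2i}\Delta,$$
where the scalars $c_i$ minimize $\|T(\Delta-\tilde\Delta)\|_F$. The polynomial
$$\phi(\nu)=(1-\nu/16)^{k_1}\prod_{\nu_i>16}(1-\nu/\nu_i)$$
has degree at most $k$ and satisfies $\phi(0)=1$. It vanishes at the outlying eigenvalues, and its modulus is at most $e^{-k_1/16}$ on $[1,16]$. Therefore
$$\|\Delta-\tilde\Delta\|_F\le\|T(\Delta-\tilde\Delta)\|_F\le\|T\phi(T^2)\Delta\|_F\le4Re^{-k_1/16}\le\epsilon/4.$$

Let $k'\le k$ be the largest integer such that $T^3\Delta,T^5\Delta,\dots,T^{2k'+1}\Delta$ are linearly independent. This is a Krylov sequence, so these matrices span the same space as all $k$ terms. By Cramer's rule for the normal equations, $\tilde\Delta$ is a ratio of polynomials of degree at most $Ck^2$ in the entries of $T$. These polynomials depend on $A$ only through $k'$, and the denominator does not vanish at our point.

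Substituting (11), we see that $\tilde\Delta$ lies in the image of one of $k+1$ fixed rational maps. Their degrees are at most $Ck^2$ in $t$ and $Ck^2p$ in $\theta$. An $\epsilon$-separated set of matrices $A$ gives an $\epsilon/2$-separated set of matrices $\tilde\Delta$ of norm at most $2R$. By Lemma B.1, its size is at most
$$(k+1)\,d\,(Ck^2)^dp^{d-1}(20R/\epsilon)^{2d}.$$
Since $k\le C(R/\epsilon)^2$, the claim follows. ∎

**Lemma B.3.** *Let $Z$ be a random variable. Let $z$, $A_0\in\mathcal A$ and a finite set $\mathcal N\subset\mathcal A$ be functions of $Z$. Assume that $\mathcal N$ is $\epsilon$-separated in $\rho_z$, with $\epsilon\le1$. If $\tilde A\in\mathcal N$ is random and $\mathbb E\rho_z(\tilde A,A_0)\le R$, then*
$$H(\tilde A\mid Z)\le(d-1)\log p+Cd\log\frac{2+R}\epsilon.$$

*Proof.* The positive integer $i=\lceil\log_2(2+\rho_z(\tilde A,A_0))\rceil$ has entropy at most $(\log2)\mathbb Ei$. By Jensen's inequality, $\mathbb Ei\le1+\log_2(2+R)$. Given $Z$ and $i$, Lemma B.2 leaves at most $p^{d-1}(2^{i+1}/\epsilon)^{Cd}$ values for $\tilde A$. Add the two entropies. ∎

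**Lemma B.4.** *Define the seminorm*
$$\Gamma(x)=\sup_{A\ne A'\in\mathcal A}\frac{\|(A-A')x\|}{\|A-A'\|_F}.$$
*For $\xi\sim N(0,I_p)$, we have $\mathbb E\Gamma(\xi)^2\le Cd\log p$.*

*Proof.* Apply Lemma B.1 to $(t,\lambda,\lambda')\mapsto t(A_\lambda-A_{\lambda'})$, with $k=2d+1$, $\alpha=1$ and $\beta=2p$. The normalized differences then have a $p^{-1/2}$-net of size at most $p^{Cd}$ in the Frobenius norm. Thus
$$\Gamma(\xi)\le\max_{E\text{ in the net}}\|E\xi\|+p^{-1/2}\|\xi\|.$$
Each $\|E\xi\|$ is a $1$-Lipschitz function of $\xi$ with mean at most $1$. Gaussian concentration and a union bound finish the proof. ∎

## C. Proof of Theorem 2.1

*Proof.* (1) Take a finitely supported prior and $\epsilon>0$. Let $J=J(\mu)$ attain the infimum in the statement up to $\epsilon$. We have
$$I(J;y)\le H(J)\le\mathbb E\log(1/\pi_J).$$
Apply Theorem A.4, let $\epsilon\to0$, and use Lemma A.1.

(2) The upper bound is part (1) with $\pi_j=1/M$. For the lower bound, scale to $\sigma=1$, fix $0<\epsilon<1/4$, and take $N=k=\lceil(\log M)^2\rceil$. Two independent uniform unit vectors in $\mathbb R^N$ satisfy
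$$\mathbb P(|\langle\ell,\ell'\rangle|>\epsilon)\le2e^{-N\epsilon^2/2}.\tag{12}$$
So for large $M$ there are $M$ vectors as required in Lemma A.5. Also $Nk\le n$, and we pad the remaining coordinates with zeros.

For any estimator, the supremum of the regret over $\mu$ is at least its average under the prior of Model 1. That average is at least $\operatorname{mmse}-\mathbb E\|A_Jy-\mu\|^2$. Apply Lemma A.5 and let $\epsilon\to0$. ∎

## D. Proof of Theorem 2.2

We scale to $\sigma=1$.

*Proof of the upper bound.* By Lemma A.1, it suffices to bound
$$\operatorname{Reg}=\operatorname{mmse}-\mathbb E\|Ay-\mu\|^2$$
for every finitely supported pair $(\mu,A)$, independent of the noise, with $A$ in the ridge family.

**Step 1: reduction to the family $\mathcal A$.** Append the rows $\eta I_p$ to $X$, and append $p$ zeros to $\mu$. The Bayes risk does not change. Each of the finitely many smoothers converges to $A\oplus0$ as $\eta\to0$. So we may assume that $X$ has full column rank.

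All smoothers vanish on the orthogonal complement of the column space of $X$. Estimating $\mu$ by zero there shows that $\operatorname{Reg}$ is at most its value for the problem projected onto the column space. In the orthonormal basis $X(X^TX)^{-1/2}$, the smoothers have the form $(I_p+\sum_j\lambda_jK_j')^{-1}$. By continuity, we may take $K_j'\succ0$.

Thus $A$ takes values in a finite set $\mathcal A_0\subset\mathcal A$, and $y=Y_1$ in $\mathbb R^p$. Put $q=d\log p\ge1$. We may assume $\operatorname{Reg}\ge0$, so that
$$\mathbb E\|A\mu-\mu\|^2\le\mathbb E\|Ay-\mu\|^2\le\operatorname{mmse}\le p.\tag{13}$$
All nets and minimizers below are chosen using a fixed ordering of $\mathcal A_0$, which makes them measurable.

We will apply Appendix A conditionally on $Y_a$, to the process $Y_{a+t}-Y_a$ with horizon $\tau=1-a$. This is valid whenever $J$ depends only on $(\mu,A,Y_a)$ and independent randomness. By sufficiency, the average of the conditional Bayes risks is $\operatorname{mmse}$.

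**Step 2: a noisy observation locates $A$.** Let $a=1/(4\log p)<1/4$ and $z=Y_a/a$. Let $A_0$ minimize $\|(A'-I)z\|$ over $A'\in\mathcal A_0$. By (13),
$$\mathbb E\rho_z(A,A_0)^2\le p+4\,\mathbb E\|(A-I)z\|^2\le p+4(p+p/a)\le Cp^2.$$
Let $\tilde A$ be the point nearest to $A$ in a maximal $p^{-2}$-separated subset of $(\mathcal A_0,\rho_z)$. Lemma B.3 gives $H(\tilde A\mid Y_a)\le Cq$. For every vector $x$,
$$\|(\tilde A-A)x\|\le p^{-2}(1+\|x-z\|).\tag{14}$$
We have $\mathbb E\|y-z\|^2=p(1/a-1)\le4p^2$. So (13) and (14) show that replacing $A$ by $\tilde A$ changes $\operatorname{Reg}$ by at most $C$.

Take $J=\tilde A$ and work conditionally on $Y_a$. For $b>a$, write
$$G_a(b)=\mathbb E\big\|\mathbb E[\mu\mid Y_a,Y_b,J]-\mathbb E[\mu\mid Y_b]\big\|^2.$$
By (4), $\int_a^1G_a(b)\,db\le2H(\tilde A\mid Y_a)\le Cq$. Hence there is a deterministic $b\in[2a,3a]$ with $G_a(b)\le Cq/a$.

Put $\bar\mu=\mathbb E[\mu\mid Y_b]$ and $m=\mathbb E[y\mid Y_b]$. These do not change if we also condition on $Y_a$. Since $b-a\ge a$ and $1-b\ge1/4$, inequality (6) gives
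$$\mathbb E\|\tilde Am-\bar\mu\|^2+\mathbb E\big\|\tilde A-\mathbb E[\tilde A\mid Y_a,Y_b]\big\|_F^2\le Cq/a^2\le Cq^3.$$
By Jensen's inequality, $\mathbb E\|m-z\|^2\le\mathbb E\|y-z\|^2$. So (14) and $\|\tilde A-A\|_F\le p^{-2}$ allow us to return from $\tilde A$ to $A$. With $\bar A=\mathbb E[A\mid Y_b]=\mathbb E[A\mid Y_a,Y_b]$, we obtain
$$\mathbb E\big[\|Am-\bar\mu\|^2+\|A-\bar A\|_F^2\big]\le Cq^3.$$
Let $A_1$ minimize $\|A'm-\bar\mu\|^2+\|A'-\bar A\|_F^2$ over $A'\in\mathcal A_0$. It is a function of $Y_b$, and the triangle inequality gives
$$\mathbb E\rho_m(A,A_1)^2\le Cq^3.\tag{15}$$

**Step 3: unbiased rounding.** We use the random-level debiasing of McLeish (2011) and Rhee and Glynn (2015).

For $k\ge0$, let $\epsilon_k=2^{-k}/q$, and let $\mathcal N_k$ be a maximal $\epsilon_k$-separated subset of $(\mathcal A_0,\rho_m)$. Since $\rho_m$ dominates the Frobenius distance, there is a deterministic $k_*\ge1$ with $\mathcal N_{k_*}=\mathcal A_0$. Set $A^{(k_*)}=A$. Going downward, let $A^{(k-1)}$ be the point of $\mathcal N_{k-1}$ nearest to $A^{(k)}$. Then
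$$\rho_m(A^{(k)},A^{(k-1)})\le\epsilon_{k-1},\qquad\rho_m(A,A^{(k)})\le2\epsilon_k.$$

Draw an independent level $\kappa\in\{1,\dots,k_*\}$, with probabilities $\omega_k=2^{-k}$ for $k<k_*$ and $\omega_{k_*}=2^{1-k_*}$. Define
$$J=(\kappa,A^{(\kappa)}),\qquad\hat A=A^{(0)}+\frac{A^{(\kappa)}-A^{(\kappa-1)}}{\omega_\kappa}.$$
The matrix $\hat A$ is determined by $J$ and $Y_b$, and its average over $\kappa$ is $A$. Therefore
$$
\begin{aligned}
\mathbb E\|\hat Ay-\mu\|^2-\mathbb E\|Ay-\mu\|^2&=\mathbb E\|(\hat A-A)y\|^2\\
&\le\sum_{k=1}^{k_*}2^k\,\mathbb E\|(A^{(k)}-A^{(k-1)})y\|^2\\
&\le\frac4{q^2}\,\mathbb E\big(1+\Gamma(y-m)\big)^2.
\end{aligned}
$$
The vector $g=y-Y_b/b$ has law $N(0,(1/b-1)I)$, and $y-m=g-\mathbb E[g\mid Y_b]$. Since $\Gamma$ is a seminorm, Jensen's inequality and Lemma B.4 give
$$\mathbb E\Gamma(y-m)^2\le4\,\mathbb E\Gamma(g)^2\le Cq/b\le Cq^2.$$
So the rounding increases the risk by at most $C$.

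By (15) and Lemma B.3,
$$H(A^{(k)}\mid Y_b)\le(d-1)\log p+Cd\big(\log(2q)+k\big).$$
The level $\kappa$ has bounded mean and bounded entropy. Thus
$$H(J\mid Y_b)\le(d-1)\log p+Cd\log(2q).$$

**Step 4: conclusion.** Given $Y_b$ and $J$, the estimator $\hat Ay$ is an affine function of $Y_1-Y_b$. Theorem A.4 allows arbitrary matrices, so it applies conditionally on $Y_b$. It gives
$$\operatorname{Reg}\le C+\frac4{1-b}H(J\mid Y_b).$$
Since $b\le3a<3/4$, we have $1/(1-b)\le1+4b\le1+3/\log p$. Therefore
$$\operatorname{Reg}\le4(d-1)\log p+Cd\log(2d\log p).$$

After the reduction to $\mathcal A$, we used only $0\preceq A\preceq I$ and Lemmas B.2–B.4. These are unchanged under $A\mapsto I-A$. So the same bound holds for multiple kernel smoothers. ∎

*Proof of the lower bound.* Fix $d\ge2$ and $0<\epsilon<1/4$. Put
$$k=\lceil(d\log p)^2\rceil,\qquad N=\lfloor p/k\rfloor,\qquad h=\lceil(\log p)^2\rceil.$$
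Let $\mathcal R$ be the set of integer vectors $r=(r_1,\dots,r_d)$ such that $r_1,\dots,r_{d-1}$ are multiples of $h$ in $[0,(N-1)/d]$ and $\sum_jr_j=N-1$. Its size $M$ satisfies
$$\log M=(d-1+o(1))\log p,\qquad k\ge(\log M)^2.$$

Take the Gaussian vectors $g_{j,i}$ of Model 2. For $r\in\mathcal R$, the $N-1$ vectors $\{g_{j,i}:j\le d,\ i\le r_j\}$ are almost surely linearly independent. Let $\ell_r$ be a unit vector orthogonal to them.

For $r\ne r'$, the two collections share $N-1-h'$ vectors, where $h'=\|r-r'\|_1/2\ge h$. Each collection has $h'$ further vectors, and these two sets are disjoint. Given the shared vectors, $\ell_r$ and $\ell_{r'}$ therefore span independent uniform lines in a space of dimension $h'+1$. By (12), the probability that some pair has $|\langle\ell_r,\ell_{r'}\rangle|>\epsilon$ is at most $2p^{2d}e^{-h\epsilon^2/2}$, which tends to zero.

Fix an outcome with no such pair, in which all the above collections are independent and each $\{g_{j,i}\}_{i\le N}$ is a basis. Use the penalties (3). For $r\in\mathcal R$ and $\lambda_j=\Theta^{r_j+1/2}$, we have $\sum_j\lambda_jK_j=S_r\otimes I_k$, where
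$$S_r=\sum_{j,i}\Theta^{r_j-i+1/2}g_{j,i}g_{j,i}^T\succ0.$$
There are positive constants $c_1,c_2$, not depending on $\Theta\ge1$, such that
$$S_r\succeq c_1\Theta^{1/2}(I-\ell_r\ell_r^T),\qquad\ell_r^TS_r\ell_r\le c_2\Theta^{-1/2}.$$
As $\Theta\to\infty$, the smallest eigenvalue $\nu_r>0$ of $S_r$ tends to zero, and all other eigenvalues tend to infinity. The projection on the bottom eigenvector tends to $\ell_r\ell_r^T$.

Let $v$ be as in Lemma A.5, and multiply $\lambda$ by $1/(v\nu_r)$. The corresponding smoother satisfies
$$\Big(I+\frac{S_r}{v\nu_r}\Big)^{-1}\otimes I_k\longrightarrow\frac v{1+v}\,\ell_r\ell_r^T\otimes I_k.$$
On the remaining $p-Nk$ coordinates, set $\mu=0$ and $K_j=\Theta'I$. We choose $\Theta'$ after $\Theta$, large enough that all $M$ smoothers are as close to zero there as we wish.

So a single family with $X=I_p$ approximates all $M$ matrices in (2) to any prescribed accuracy. Under the Gaussian prior of Model 1, the risk of a linear estimator is continuous in its matrix. Lemma A.5 now gives
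$$\operatorname{cost}(p,d)\ge(4-C\epsilon-o(1))(d-1)\log p.$$
Letting $\epsilon\to0$ and combining with the upper bound proves part (2). ∎
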